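# Minimax Rates for Cyclic Moments of Sparse Network Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the average degree of a network stays bounded, the count of a cyclic subgraph does not estimate its population moment consistently. This article determines how accurately any method can estimate that moment. Consider a fixed subgraph of girth $g$ and strictly positive $C^s$ graphons, where $s\ge1$ is an integer. At bounded average degree, the minimax absolute error for the normalized moment is at least of order $(\log\log n/\log n)^{gs}$ on every $C^s$ ball. It is exactly of this order on small balls around each graphon in an open dense set, and the optimal estimator counts only forests. For classes of bounded graphons that are uniformly $C^s$ functions of the two expected degrees, we find the minimax rate at every average degree $d$ bounded away from zero, with link probabilities at most $1/2$. The rate is $n^{-1/2}+L^{-gs}$, where $L\log(1+L/d)=\log n$.

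**KEYWORDS:** Graphon; Minimax lower bound; Network moments; Nonparametric methods

## 1. Introduction

Triangles, squares, and cliques are standard summaries of clustering in network data, and they are the first patterns to become rare as a network gets sparse. In the latent variable model of Bickel and Chen (2009), Matsushita and Otsu (2023) proposed a modified jackknife empirical likelihood (JEL) method for network moments. It covers acyclic subgraphs even in the severely sparse case, where the average degree is bounded. For cyclic subgraphs it requires a diverging degree, since the sample moment is otherwise inconsistent.

In this article we ask whether the remaining case, a cyclic moment of a severely sparse network, is accessible to some other method, and with what accuracy.

We obtain two main results. First, we construct a perturbation of any positive polynomial graphon that no test can detect. It stays within an arbitrarily small $C^s$ ball, and at bounded degree it changes each moment of girth $g$ by at least a multiple of $(\log\log n/\log n)^{gs}$. Hence no extension of JEL can deliver uniformly valid intervals whose length decays like a power of $n$.

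Second, we attain this bound near every graphon in an open dense set. For example, the 4-clique moment can then be estimated consistently from a network that, with probability approaching one, has no 4-clique. When links depend smoothly on expected degrees, the two bounds match at every level of sparsity. In the moderately sparse case the resulting rate is strictly faster than that of the sample moment.

The closest earlier work is Bickel, Chen, and Levina (2011). They showed that acyclic moments built from pendant paths identify the graphon under a spectral condition, and they obtained root-$n$ estimators for block models. Their Section 6.1 describes the nonparametric inversion as badly conditioned and gives no rate. We use their moments and find the sharp rate for cyclic functionals. Chatterjee et al. (2025) proved asymptotic normality of subgraph counts above the containment threshold, a range that excludes cyclic subgraphs at bounded degree. The degree sorting methods of Chan and Airoldi (2014) and Borgs et al. (2021) need diverging degrees. For graphons with constant degree function, Mossel, Neeman, and Sly (2015) showed that a two-block model cannot be estimated below the Kesten–Stigum threshold, Abbe, Li, and Sly (2023) estimated the spectral components above it, and Dan (2026) studied the blindness of tree statistics. Our lower bound applies even within classes where tree moments do identify the target.

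Several tools come from other problems. The combination of polynomial approximation, unbiased estimation, and moment matching follows Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The scales $\sqrt{d\log n}$ and $\log n/\log\log n$ are known from binomial and Poisson mixtures (Vinayak et al. 2019; Miao et al. 2024). Our bias correction is in the spirit of Robins et al. (2008).

Section 2 presents the lower bound construction (Section 2.1), the estimator (Section 2.2), and the result for generic graphons (Section 2.3). Section 3 gives applications, and Section 4 offers closing remarks. The Appendix contains the proofs.

## 2. Minimax Rates

A graphon is a bounded symmetric measurable function $w:[0,1]^2\to[0,\infty)$ with $\iint w=1$. We observe the symmetric adjacency matrix
$$A_{ij}=\mathbb I\{\xi_{ij}\le\rho_nw(\xi_i,\xi_j)\},\qquad1\le i<j\le n,$$
where all $\xi_i$ and $\xi_{ij}$ are independent $U(0,1)$. Its law is denoted by $\mathbb P_w$. Put $d_n=n\rho_n$ and $(Tf)(x)=\int w(x,y)f(y)\,dy$. The function $D=T1$ is the degree function.

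For a graph $R$ on $\{1,\dots,p\}$ with $|R|$ edges, the target is
$$\theta(R,w)=\int_{[0,1]^p}\prod_{ab\in R}w(x_a,x_b)\,dx .$$
This is the normalized moment $\rho_n^{-|R|}Q(R)$ of Matsushita and Otsu (2023, Section 2.4). The girth of $R$ is the length of its shortest cycle.

**Assumption A.** $R$ is fixed and has finite girth $g$, and $s\ge1$ is a fixed integer. Also $d_n\ge d_0$ for a constant $d_0>0$.

We call the network *severely sparse* if $d_n$ is also bounded above. Values $d_n<1$ are allowed. The $C^s$ norm is the largest supremum norm of a partial derivative of order at most $s$. For a class $\mathcal W$ of graphons, define
$$\mathcal R_n(\mathcal W)=\inf_{\hat\theta}\sup_{w\in\mathcal W}\mathbb E_w|\hat\theta-\theta(R,w)|.$$
Our lower bounds allow $\rho_n$ to be known, and our upper bounds are attained without knowing it.

Let $\psi(x)=x\log(1+x/d_n)$, and define $L_n>0$ and $r_n$ by
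$$\psi(L_n)=\log n,\qquad r_n=n^{-1/2}+L_n^{-gs}.$$
Since $(\log2)\min(x,1)\le\log(1+x)\le x$,
$$\sqrt{d_n\log n}\le L_n\le2\big(\sqrt{d_n\log n}+\log n\big).\tag{1}$$
Thus $L_n\asymp\sqrt{d_n\log n}$ when $d_n\ge\log n$. In the severely sparse case, $L_n\sim\log n/\log\log n$.

### 2.1. Indistinguishable Graphons

**Theorem 1.** Under Assumption A, let $w_0$ be a strictly positive polynomial graphon with $\rho_n\max w_0\le1/2$, and let $\delta>0$. There are $\varepsilon_n\asymp L_n^{-s}$ and $\phi_n\in C^s(\mathbb R)$, not depending on $R$, such that
$$w_n(x,y)=w_0(x,y)+\varepsilon_n\phi_n(x)\phi_n(y)$$
has the following properties.

(i) For large $n$, $w_n$ is a strictly positive graphon with the same degree function as $w_0$, and the added term has $C^s(\mathbb R^2)$ norm at most $\delta$.

(ii) The total variation distance $\mathrm{TV}(\mathbb P_{w_n},\mathbb P_{w_0})$ tends to zero.

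(iii) For some $c>0$ and all large $n$, $\ \theta(R,w_n)-\theta(R,w_0)\ge cL_n^{-gs}$.

The function $\phi_n$ oscillates so that its low odd powers are orthogonal to polynomials of low degree. In the expansion of $\theta(R,w_n)$, a set of perturbed edges therefore contributes only if it meets every vertex an even number of times. The smallest such nonempty set is a shortest cycle, which explains the exponent $g$. Part (ii) concerns the whole network, so it applies to all statistics.

### 2.2. Estimation by Acyclic Counts

Fix $m\ge1$ and let $\Phi=(T1,\dots,T^m1)$. Let $\mathcal W_m(B,M)$ consist of the graphons $w\le B$ for which
$$w(x,y)=W(\Phi(x),\Phi(y))\quad\text{for some $W$ with }\|W\|_{C^s(\mathbb R^{2m})}\le M .$$
For $m=1$, link probabilities are a smooth function of the two expected degrees. Examples, for suitable $B$ and $M$, are rank-one graphons, block models with distinct expected degrees, and $C^s$ graphons with $D'>0$. Nothing is assumed about the distribution of $\Phi(\xi_1)$. Note that $\Phi$ takes values in $[0,b]^m$, where $b=B^m$.

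For a forest $F$ on $\{1,\dots,v\}$, possibly with isolated vertices, and a polynomial $G$ in $vm$ variables, put
$$\mu_F(G)=\int G(\Phi(x_1),\dots,\Phi(x_v))\prod_{aa'\in F}w(x_a,x_{a'})\,dx .$$
If $G$ is a monomial, then $\mu_F(G)=\theta(F',w)$. Here $F'$ is the forest obtained by attaching a new path of $j$ edges at vertex $a$ for each factor $(T^j1)(x_a)$.

Take disjoint vertex sets $I,J$, each of size $n'=\lfloor n/5\rfloor$. A *placement* of $F'$ is an injection $\iota$ that sends the original vertices into $I$ and the new ones into $J$. Let $\hat\mu_F(G)$ be the average over placements of $\prod_{aa'\in F'}(A_{\iota(a)\iota(a')}/\rho_n)$. Extend this definition linearly to all polynomials. Then $\hat\mu_F(G)$ is unbiased for $\mu_F(G)$.

The estimator has two stages, computed from disjoint pairs $(I,J)$. We describe it for known $\rho_n$. The Appendix substitutes an estimate of $\rho_n$ and fixes the constants $\kappa$ and $M_1$ used below. Set
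$$K=\lfloor\min(\kappa L_n,n^{1/6})\rfloor .$$

*First stage.* Let $\mathcal P$ consist of the polynomials $f(u,u')=f(u',u)$ on $\mathbb R^m\times\mathbb R^m$ that have degree at most $K$ in each variable and, together with their first partial derivatives, are bounded by $M_1$ on $[-4b,4b]^{2m}$. Let $\hat f$ minimize
$$\hat\Gamma(f)=\hat\mu_\emptyset(f^2)-2\hat\mu_e(f)$$
over $\mathcal P$, where $\emptyset$ and $e$ are the empty graph and the edge on two vertices.

*Second stage.* With $F$ and $H$ ranging over acyclic edge subsets of $R$, including the empty set, define
$$\hat\theta=\sum_Fc_F\,\hat\mu_F\Big(\prod_{aa'\in R\setminus F}\hat f(u_a,u_{a'})\Big),\qquad c_F=\sum_{H\supseteq F}(-1)^{|H|-|F|}.\tag{2}$$

**Theorem 2.** Under Assumption A, let $B\ge3$, $\rho_nB\le1/2$, and $M\ge M_0$, where $M_0$ depends only on $s$. If $m=1$, or if $m$ is arbitrary and the network is severely sparse, then
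$$\mathcal R_n(\mathcal W_m(B,M))\asymp n^{-1/2}+L_n^{-gs}.$$

To understand (2), write $w$ as the first-stage fit plus an error and expand the product over the edges of $R$. The estimator is conditionally unbiased for the sum of the terms whose error factors form a forest. Each omitted term contains a full cycle of errors.

*Remark 1 (Root-$n$ boundary).* By (1), the minimax rate over $\mathcal W_1(B,M)$ is $n^{-1/2}$ if and only if $d_n\log n\gtrsim n^{1/(gs)}$. For triangles and $s=2$, the requirement is $d_n\gtrsim n^{1/6}/\log n$. The triangle count needs $d_n\gtrsim n^{1/3}$.

### 2.3. Generic Graphons in the Severely Sparse Case

Some identifying condition is needed at bounded degree, because a two-block model of small contrast is contiguous to the Erdős–Rényi model (Mossel, Neeman, and Sly 2015). Among smooth graphons, however, the condition of Section 2.2 holds generically.

Let $\mathcal S$ be the set of strictly positive $C^s$ graphons, equipped with the $C^s$ distance. Let $\mathcal U$ consist of those $w\in\mathcal S$ for which some finite linear combination of $T1,T^21,\dots$ has a strictly positive derivative on $[0,1]$.

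**Theorem 3.** Under Assumption A, let the network be severely sparse.

(i) Every fixed open ball $U$ in $\mathcal S$ satisfies $\mathcal R_n(U)\gtrsim(\log\log n/\log n)^{gs}$.

(ii) The set $\mathcal U$ is open and dense in $\mathcal S$. Every sufficiently small fixed ball $U$ centered at a point of $\mathcal U$ satisfies
$$\mathcal R_n(U)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{gs}.$$

*Remark 2 (Role of the subgraph).* All cliques with at least three vertices have the rate of the triangle, however rare they are in the data. Longer cycles have faster rates. The constants, and the choice of $m$, $B$, and $M$ in the estimator, depend on the ball.

## 3. Applications

### 3.1. Confidence Intervals

In the settings of Theorems 2 and 3(ii), Markov's inequality shows that $\hat\theta\pm Cr_n/\alpha$ has uniform coverage at least $1-\alpha$ for large $n$, where $C$ is the constant in the risk bound.

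Conversely, take any interval with coverage at least $1-\alpha$ at both graphons of Theorem 1. Under $w_0$ it contains both parameter values with probability at least $1-2\alpha-o(1)$, and on that event its length is at least $cL_n^{-gs}$. This cost is paid even at the polynomial graphon $w_0$.

For comparison, suppose $w$ is bounded away from zero and $\rho_nw\le1/2$. Given the latent variables, expand the normalized count of $R$ in orthogonal products of centered edges. There are of order $n^g$ cycles of length $g$. Each has a coefficient at least a multiple of $d_n^{-g}$, and its product has variance of order $\rho_n^g$. The standard deviation of the count is therefore at least a multiple of $d_n^{-g/2}$. By (1), $L_n^{-gs}\le(d_n\log n)^{-gs/2}$, which is of smaller order even for $s=1$.

### 3.2. Specification and Two-Sample Tests

Matsushita and Otsu (2023, Section 3.1) conjecture that a growing number of moments yields a consistent specification test. Theorem 1 limits the resolution of any such test: against $w_n$, the power of every test of $w=w_0$ exceeds its size by at most $o(1)$. The same holds for two-sample tests with independent networks of size $n$.

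These alternatives are not relabelings of the null. By Lemma 1 below, $\phi_n$ is orthogonal to the range of $w_0$ for large $n$, so $w_n$ has an additional eigenvalue $\varepsilon_n\int\phi_n^2\asymp L_n^{-s}$. By the Eckart–Young theorem, its $L^2$ distance from every kernel with the rank of $w_0$ is at least of that order. At bounded degree, departures of size $(\log\log n/\log n)^s$ can thus go undetected.

### 3.3. Induced Moments

The probability $P(R)$ of an induced copy satisfies $\rho_n^{-|R|}P(R)=\theta(R,w)+O(\rho_n)$ uniformly over $w\le B$. Theorems 2 and 3 therefore also hold for this normalized induced moment whenever $d_n=o(\sqrt n)$.

## 4. Conclusion

For generic smooth graphons, cyclic moments remain estimable in severely sparse networks, and the best uniform local rate is a power of $\log\log n/\log n$ set by girth and smoothness. Our results concern rates. We make no claim about sharp constants or computational efficiency. It remains open to treat $m>1$ with diverging degree, and to calibrate the estimator by empirical likelihood in the root-$n$ range.

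## Appendix

We drop the subscript $n$ from $\rho,d,L,\varepsilon,\phi$ and take $n$ large. Constants $c,C$ may change from line to line and depend only on the fixed quantities in the statement being proved.

### A.1. Proof of Theorem 1

Let $q=2s+2$ and $x(t)=(1+\cos t)/2$. For an integer $N\ge1$, define
$$\phi(x(t))=\sin^qt\,\sin Nt,\qquad0\le t\le\pi,$$
and let $\phi=0$ outside $[0,1]$.

**Lemma 1.**

(a) $\phi\in C^s(\mathbb R)$, and $\|\phi^{(j)}\|_\infty\le CN^j$ for $j\le s$.

(b) For integers $a\ge0$ and odd $k\ge1$ with $a+qk+1<N$, we have $\int x^a\phi^k\,dx=0$.

(c) $\int\phi^2$ has a positive limit as $N\to\infty$.

*Proof.* We have $d/dx=-(2/\sin t)\,d/dt$. By induction,
$$\phi^{(j)}(x(t))=\sin^{q-2j}t\,\{a_j(t)\sin Nt+b_j(t)\cos Nt\},$$
where $a_j,b_j$ are trigonometric polynomials of bounded degree with coefficients $O(N^j)$. For $j\le s$ these derivatives vanish at both endpoints, which gives (a).

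The integral in (b) is $\frac12\int_0^\pi\{x(t)^a\sin^{qk+1}t\}\sin^kNt\,dt$. The factor in braces is a sine polynomial of degree less than $N$. The other factor is a combination of the functions $\sin\ell Nt$, $\ell\ge1$. The two are orthogonal on $[0,\pi]$.

Finally, $\int\phi^2\to\frac14\int_0^\pi\sin^{2q+1}t\,dt$ by the Riemann–Lebesgue lemma. ∎

Let $w_*=\min w_0$. Put $\varepsilon=\delta'N^{-s}$, with $\delta'\le\min(1,w_*/2)$ small enough that Lemma 1(a) gives the norm bound in (i). We choose $N\asymp L$ in Step 1, so $N\to\infty$ by (1). Then $\int\phi=0$, and (i) follows.

**Step 1: replacing the oscillation by random signs.** Give each vertex a type $(x,\sigma)\in[0,1]\times[-1,1]$, and link two vertices with probability $\rho\{w_0(x,x')+\varepsilon\sigma\sigma'\}$. The types $(\xi_i,\phi(\xi_i))$ produce $\mathbb P_{w_n}$. Let $\mathbb P^*$ be the law produced by the types $(\xi_i,\zeta_i\phi(\xi_i))$, where the $\zeta_i$ are independent uniform signs.

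We change the type distribution of one vertex at a time, conditioning on the types $(x_j,\sigma_j)$ of the others. The row of the changed vertex is then independent of all other edges, whose law is unaffected. Put
$$\pi_j(t,\tau)=\rho\{w_0(x(t),x_j)+\varepsilon\sigma_j\sin^qt\,\sin\tau\}.$$
Let $\Lambda(t,\tau)$ be the vector with entries $\prod_j\pi_j^{a_j}(1-\pi_j)^{1-a_j}$, indexed by $a\in\{0,1\}^{n-1}$. The function
$$\Psi(t,\tau)=\{\Lambda(t,\tau)-\Lambda(t,-\tau)\}\sin t$$
is a trigonometric polynomial that is odd in each argument. The difference between the two laws of the row is
$$\Xi=\frac14\int_0^\pi\Psi(t,Nt)\,dt=\frac18\int_{-\pi}^\pi\Psi(t,Nt)\,dt .$$

We bound $\Lambda$ at complex $t$ and real $\tau$. For real arguments, $\rho w_*/2\le\pi_j\le3/4$. As a function of $t$, $\pi_j/\rho$ is a trigonometric polynomial of degree at most $\beta=\max(q,\deg w_0)$, with coefficients bounded independently of $N$. Hence, for real $t$ and $y>0$,
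$$|\pi_j(t\pm iy,\tau)-\pi_j(t,\tau)|\le C\rho(e^{\beta y}-1).\tag{A.1}$$

Write $z=\pi_j(t\pm iy,\tau)$. For $y$ below a small constant $y_0$, (A.1) gives
$$\operatorname{Re}z\ge\rho w_*/4,\qquad\operatorname{Re}(1-z)\ge1/8,\qquad|\operatorname{Im}z|\le C\rho y.$$
Apply $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ to both $z$ and $1-z$ to obtain $|z|+|1-z|\le1+C\rho y^2$. For $y\ge y_0$, (A.1) and the triangle inequality give $|z|+|1-z|\le1+2C\rho(e^{\beta y}-1)$. In both cases the bound is at most $1+C_1\rho y(e^{\beta y}-1)$, where $C_1$ depends only on $w_0$ and $s$. Therefore
$$\|\Lambda(t\pm iy,\tau)\|_1=\prod_j(|\pi_j|+|1-\pi_j|)\le\exp\{C_1dy(e^{\beta y}-1)\}.\tag{A.2}$$

Choose
$$y=\beta^{-1}\log(1+L/d),\qquad N=\lceil(C_1+2\beta)L\rceil+1 .$$
Then $Ly=\beta^{-1}\log n$, and the right side of (A.2) equals $n^{C_1/\beta}$.

Since $\Psi$ is odd in $\tau$, we can write $\Psi(t,\tau)=\sum_{k\ne0}\Psi_k(t)e^{ik\tau}$. By (A.2), $\|\Psi_k(t\pm iy)\|_1\le2e^yn^{C_1/\beta}$. In $\int_{-\pi}^\pi\Psi_k(t)e^{ikNt}dt$, shift the contour to $\operatorname{Im}t=y\operatorname{sign}(k)$. This yields
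$$\|\Xi\|_1\le\pi e^yn^{C_1/\beta}\sum_{k\ge1}e^{-kNy}\le2\pi n^{-2}.$$
The bound is uniform in the other types. Summing over the $n$ vertices gives $\mathrm{TV}(\mathbb P_{w_n},\mathbb P^*)\le\pi/n$.

**Step 2: removing the signs.** This is a second moment calculation of the kind used by Mossel, Neeman, and Sly (2015). Condition on $\xi_1,\dots,\xi_n$, and let $p_{ij}=\rho w_0(\xi_i,\xi_j)$. The conditional chi-squared divergence of $\mathbb P^*$ from $\mathbb P_{w_0}$ satisfies
$$1+\chi^2=\mathbb E_\eta\prod_{i<j}(1+c_{ij}\eta_i\eta_j),\qquad c_{ij}=\frac{\rho^2\varepsilon^2\phi(\xi_i)^2\phi(\xi_j)^2}{p_{ij}(1-p_{ij})},$$
where the $\eta_i$ are independent uniform signs. We have $0\le c_{ij}\le\bar c:=2\rho\varepsilon^2/w_*$.

Only edge sets with all degrees even survive the expectation, and each of them is an edge-disjoint union of cycles. Thus
$$1+\chi^2\le\prod_{\text{cycles }Z}(1+\bar c^{\,|Z|})\le\exp\sum_{k\ge3}(n\bar c)^k .$$
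Since $\varepsilon\le1/L$, (1) gives $n\bar c\le2/(w_*\log n)$. So $\chi^2\to0$ uniformly in the latent variables, and (ii) follows.

**Step 3: separating the moments.** Expanding over edge subsets,
$$\theta(R,w_n)-\theta(R,w_0)=\sum_{\emptyset\ne H\subseteq R}\varepsilon^{|H|}\int\prod_{aa'\in R\setminus H}w_0(x_a,x_{a'})\prod_a\phi(x_a)^{\deg_H(a)}\,dx .$$
If some $\deg_H(a)$ is odd, integration over $x_a$ gives zero by Lemma 1(b). All other terms are nonnegative. A shortest cycle contributes at least $w_*^{|R|-g}(\varepsilon\int\phi^2)^g$, and Lemma 1(c) gives (iii). ∎

### A.2. A Variance Bound

For a polynomial $G$ in $vm$ variables, let $\|G\|$ be the largest absolute value of $G$ and its first partial derivatives on $[-2b,2b]^{vm}$.

**Lemma 2.** Let $w\le B$, $\rho\le1$, $\rho w\le1$, and $d\ge d_0$. Suppose that $m=1$ or that $d$ is bounded. If $F$ is a forest on $v\le p$ vertices and $G$ has total degree at most $k$, where $1\le k\le\sqrt n$, then
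$$\mathbb V\{\hat\mu_F(G)\}\le\frac Cn\Big(1+\frac{e^{C\psi(k)}}d\Big)\|G\|^2 .$$

*Proof.* Assume $\|G\|=1$. We use two facts.

First, let $X,X'$ be the products of $A_{ij}/\rho$ over two copies of a forest with $u$ vertices. If the copies are vertex-disjoint, $X$ and $X'$ are independent. If they share $\ell\ge1$ vertices, they share at most $\ell-1$ edges, so
$$\mathbb E[XX']\le B^{2u}\rho^{-(\ell-1)}.\tag{A.3}$$

Second, Bernstein's inequality states that a univariate polynomial $f$ of degree at most $k$, bounded by one on $[-1,1]$, satisfies $|f(\cos z)|\le e^{k|\operatorname{Im}z|}$ for complex $z$ (DeVore and Lorentz 1993, Chapter 4).

*Case of bounded $d$.* Apply Bernstein's inequality in each variable, and then Cauchy's formula on the unit torus. This bounds the sum of the absolute coefficients of $G$ by $C^k$.

Each monomial corresponds to a forest with $u\le v+mk$ vertices. The fraction of pairs of placements that share $\ell$ vertices is at most $(Cu^2/n)^\ell$. By (A.3), the variance for a monomial is at most
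$$B^{2u}\sum_{\ell=1}^u(Cu^2/n)^\ell\rho^{-(\ell-1)}\le\frac{(1+k)^{Ck}}n .$$
The claim follows from Minkowski's inequality, since $\psi(k)\ge ck\log(1+k)$ for bounded $d$.

*Case of $m=1$.* We first show that
$$|\partial^\alpha G(u)|\le(Ck)^{|\alpha|-1}\qquad\text{for }u\in[0,b]^v,\ |\alpha|\ge1.\tag{A.4}$$
For $f$ as above, Bernstein's inequality gives $|f|\le e^{Ckr}$ on discs of radius $r\le1/4$ centered in $[-1/2,1/2]$. Cauchy's estimate with $r=j/(4k)$ then gives $|f^{(j)}|\le(Ck)^j$ on that interval for $1\le j\le k$. Rescale, and apply this one variable at a time to the first partial derivatives of $G$. This proves (A.4).

For a tuple $\mathbf i$ of $v$ distinct vertices in $I$, define
$$X_{\mathbf i}=\prod_{aa'\in F}\frac{A_{i_ai_{a'}}}\rho,\qquad D_{\mathbf i}=(D(\xi_{i_a}))_{a\le v},\qquad Z_{\mathbf ij}=(A_{i_aj}/\rho)_{a\le v}.$$
Let $\mathcal A$ be generated by the latent variables and edges within $I$. Given $\mathcal A$, the columns $(A_{ij})_{i\in I}$, $j\in J$, are iid, and $Z_{\mathbf ij}$ has mean $D_{\mathbf i}$.

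The estimator is the average of $X_{\mathbf i}U_{\mathbf i}$, where $U_{\mathbf i}$ is the U-statistic for $G(D_{\mathbf i})$ based on the $Z_{\mathbf ij}$. With $(n')_r$ denoting a falling factorial,
$$U_{\mathbf i}=\sum_{r=0}^k\frac1{(n')_r}\sum_{S\subseteq J,\,|S|=r}\nabla^rG(D_{\mathbf i})[Z_{\mathbf ij}-D_{\mathbf i}:j\in S].$$
For homogeneous $G$, this follows by inserting $Z=D+(Z-D)$ into its symmetric multilinear form. The general case follows by linearity.

Terms with different $S$ are conditionally uncorrelated. Each conditional covariance between coordinates of $Z_{\mathbf ij}$ and $Z_{\mathbf i'j}$ is at most $\lambda$ in absolute value, where $\lambda=B^2$ for disjoint tuples and $\lambda=B^2/\rho$ otherwise. By (A.4) and $(n')_r\ge(n'/2)^r$,
$$|\mathrm{Cov}(U_{\mathbf i},U_{\mathbf i'}\mid\mathcal A)|\le\sum_{r=1}^k\frac{(v^2\lambda)^r(Ck)^{2r-2}}{r!\,(n')_r}\le\frac{C\lambda}n\sum_{r=0}^k\frac{(Ck^2\lambda/n)^r}{r!}.$$
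For disjoint tuples this is at most $C/n$, because $k^2\le n$. For overlapping tuples, use $k^r/r!\le\binom{2k}r$ for $r\le k$. The bound becomes
$$\frac Cd(1+Ck/d)^{2k}\le\frac Cde^{C\psi(k)}.$$

By (A.3), overlapping pairs contribute at most $C\sum_{\ell=1}^vn^{-\ell}\rho^{1-\ell}\le C/n$ to the average of $\mathbb E[X_{\mathbf i}X_{\mathbf i'}]$ over all pairs. Disjoint pairs contribute at most $C$. The expected conditional variance of the estimator is therefore at most $Cn^{-1}(1+e^{C\psi(k)}/d)$.

The conditional mean is the average of $X_{\mathbf i}G(D_{\mathbf i})$. Only overlapping pairs contribute to its variance, which is thus at most $C/n$. ∎

### A.3. Proof of Theorem 2

**Lower bound.** We use Le Cam's inequality: for $w,w'\in\mathcal W$,
$$\mathcal R_n(\mathcal W)\ge\tfrac12|\theta(R,w)-\theta(R,w')|\{1-\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\}.\tag{A.5}$$
Since $\mathcal W_1(B,M)\subseteq\mathcal W_m(B,M)$, it suffices to take $m=1$. Fix a smooth compactly supported $W_0$ equal to $uu'$ on $[1/2,3/2]^2$, and let $M_0=\|W_0\|_{C^s}+1$.

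Apply Theorem 1 to $w_0(x,y)=(x+\frac12)(y+\frac12)$ with $\delta=1/2$. Both graphons have degree function $x+\frac12$, and both belong to $\mathcal W_1(B,M)$. Hence the risk is at least $cL^{-gs}$.

Next let $\ell(z)=(3z^2-1)/2$. For $a\in\{0,n^{-1/2}\}$, let $h_a$ be the quantile function of the density $1+a\ell(2u-2)$ on $[1/2,3/2]$. Both densities have mean one, so $h_a(x)h_a(y)$ is a graphon in $\mathcal W_1(B,M)$. Its moment is the product over vertices $j$ of $\int h_a^{\deg_R(j)}$.

Since $\ell$ is the second derivative of $(1-z^2)^2/8$, the integral $\int_{1/2}^{3/2} u^k\ell(2u-2)\,du$ is zero for $k\le1$ and positive for $k\ge2$. The graph $R$ has a vertex of degree at least two, so the two moments differ by at least $cn^{-1/2}$.

The chi-squared divergence between the two laws of $(h_a(\xi_i))_{i\le n}$ is at most $e^{1/5}-1$. The total variation distance between the networks is therefore at most $1/4$, and (A.5) gives the bound $cn^{-1/2}$.

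**Upper bound.** Steps 1–4 take $\rho$ as known and do not use $\iint w=1$. Write $f_\Phi(x,y)=f(\Phi(x),\Phi(y))$.

All polynomials below have total degree at most $k=2m|R|K$, and $k\le\sqrt n$ for large $n$. For $\kappa\le1$,
$$\psi(k)\le(2m|R|)^2\psi(K)\le(2m|R|)^2\kappa\log n .$$
Put $\gamma=1/(4gs)\le1/12$. Choose $\kappa$ so small that Lemma 2 gives
$$\mathbb V\{\hat\mu_F(G)\}\le CV\|G\|^2,\qquad V=n^{-1}(1+n^\gamma/d).\tag{A.6}$$

*Step 1: approximation.* We use a standard consequence of Jackson's theorem (DeVore and Lorentz 1993, Chapters 7 and 9). There is an even de la Vallée Poussin kernel of degree at most $K$, with $L^1$ norm at most 3, whose convolution with a periodic $C^s$ function $f$ is uniformly within $CK^{-s}\|f\|_{C^s}$ of $f$.

Convolve $W(8b\cos z_1,\dots,8b\cos z_{2m})$ with this kernel in each coordinate. The error is at most $CK^{-s}$, and the first derivatives stay bounded. The result is even in each $z_j$, so it is a polynomial in the variables $u_j=8b\cos z_j$. Its derivatives in $u$ are bounded on $[-4b,4b]^{2m}$.

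After symmetrization, and for a sufficiently large constant $M_1$, we obtain $f^*\in\mathcal P$ with $\|f^*_\Phi-w\|_\infty\le CK^{-s}$.

*Step 2: the first stage.* We have
$$\Gamma(f):=\mathbb E\hat\Gamma(f)=\|f_\Phi-w\|_2^2-\|w\|_2^2 .$$
Let $\Delta=\sup_{\mathcal P}|\hat\Gamma-\Gamma|$ and $h=w-\hat f_\Phi$. Since $\hat\Gamma(\hat f)\le\hat\Gamma(f^*)$,
$$\|h\|_2^2\le CK^{-2s}+2\Delta,\qquad\|h\|_\infty\le C.\tag{A.7}$$

For $f\in\mathcal P$, expand $G\in\{f,f^2\}$ as $\sum_\alpha a_\alpha e_\alpha$ in the Chebyshev basis
$$e_\alpha(u)=\prod_j\cos\{\alpha_j\arccos(u_j/(4b))\},\qquad\alpha\in\{0,\dots,2K\}^{2m}.$$
The function $G(4b\cos z)$ and its gradient are bounded, so Parseval's identity gives $\sum(1+|\alpha|)^2a_\alpha^2\le C$. Also $\|e_\alpha\|\le C(1+|\alpha|)$, because this norm is taken on the smaller cube. By the Cauchy–Schwarz inequality, uniformly in $f$,
$$|\hat\mu_F(G)-\mu_F(G)|^2\le C\sum_\alpha\frac{|\hat\mu_F(e_\alpha)-\mu_F(e_\alpha)|^2}{(1+|\alpha|)^2}.$$
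Now (A.6) gives $\mathbb E\Delta^2\le CK^{2m}V$. Since $g\ge3$ and $h$ is bounded, (A.7) implies
$$\mathbb E\|h\|_2^g\le C(K^{-gs}+\mathbb E\Delta^{3/2})\le C\{K^{-gs}+(K^{2m}V)^{3/4}\}.\tag{A.8}$$

*Step 3: the second stage.* Condition on $\hat f$, which is independent of the second-stage data. The polynomials in (2) have norm at most $C$, so the conditional variance of $\hat\theta$ is at most $CV$. By the definition of $c_F$,
$$\mathbb E[\hat\theta\mid\hat f]=\sum_{H\subseteq R\text{ acyclic}}\int\prod_{aa'\in H}h(x_a,x_{a'})\prod_{aa'\in R\setminus H}\hat f_\Phi(x_a,x_{a'})\,dx .$$
The same sum over all $H\subseteq R$ equals $\theta(R,w)$.

An omitted $H$ contains a cycle of some length $\ell\ge g$. Bound the factors outside that cycle by constants. If $\lambda_j$ are the eigenvalues of the symmetric kernel $|h|$, the absolute value of the term is at most
$$C\sum_j|\lambda_j|^\ell\le C\|h\|_2^\ell\le C\|h\|_2^g .$$
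Together with (A.8), this gives
$$\mathbb E|\hat\theta-\theta(R,w)|\le C\{K^{-gs}+V^{1/2}+(K^{2m}V)^{3/4}\}.\tag{A.9}$$

*Step 4: the rate.* Since $gs\ge3$, we have $K^{-gs}\le Cr_n$.

If $d\ge n^\gamma$, then $m=1$, $V\le2/n$, and $K^2\le n^{1/3}$. The last two terms of (A.9) are then $O(n^{-1/2})$.

If $d<n^\gamma$, then $V\le Cn^{\gamma-1}$, and $L\le Cn^\gamma$ by (1). Also $K^{2m}\le Cn^{2\gamma}$, where for $m>1$ we use $L=O(\log n)$. The last two terms are then $O(n^{-11/24})$, whereas $L^{-gs}\ge cn^{-1/4}$.

In both cases the risk is at most $Cr_n$.

*Step 5: unknown $\rho$.* Let $\hat\rho$ be the edge density on a fifth, disjoint set of $n'$ vertices. It is unbiased, and $\mathbb V(\hat\rho/\rho)\le C/n$ by (A.3). Thus $a=\rho/\hat\rho$ lies in $[1/2,2]$ except on an event of probability at most $C/n$.

Given such a value of $a$, the remaining vertices follow the model with sparsity $\hat\rho$ and kernel $aw$. This kernel satisfies the conditions defining $\mathcal W_m(2B,2^{ms+1}M)$, apart from normalization. Replacing $d$ by $n\hat\rho$ changes $L$ by at most a factor of two.

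Run the estimator with $\hat\rho$ and these enlarged constants. By Steps 1–4, it estimates $a^{|R|}\theta(R,w)$ with conditional risk at most $Cr_n$. Moreover,
$$\mathbb E\big[|a^{|R|}-1|\,\mathbb I\{1/2\le a\le2\}\big]\le Cn^{-1/2}.$$
Finally, truncate the estimator to $[0,B^{|R|}]$, and set it to zero when it is undefined. Truncation cannot increase the error for $\theta(R,w)$, and the exceptional event contributes $O(1/n)$. ∎

### A.4. Proof of Theorem 3

Polynomials are dense in $C^s([0,1]^2)$. By symmetrizing and normalizing, polynomial graphons are dense in $\mathcal S$. Every open ball therefore contains a ball around a polynomial graphon. Theorem 1 and (A.5) give (i).

For (ii), let $w\in\mathcal U$, and choose $m$ and $a\in\mathbb R^m$ so that $a^\top\Phi_w$ has positive derivative. The map $w\mapsto\Phi_w$ is continuous in the $C^s$ norms. For all $\tilde w$ in a small ball around $w$, the function $z=a^\top\Phi_{\tilde w}$ thus has uniformly bounded $C^s$ norm and satisfies $z'\ge c>0$. In particular, $\mathcal U$ is open.

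The function $\tilde w(z^{-1}(\cdot),z^{-1}(\cdot))$ has uniformly bounded $C^s$ norm on a square of side at least $c$. Higher-order reflection in each coordinate (Hestenes 1941), followed by a cutoff, extends it to a function $\widetilde W$ with uniformly bounded $C^s(\mathbb R^2)$ norm. Take $W(u,u')=\widetilde W(a^\top u,a^\top u')$. The ball then lies in $\mathcal W_m(B,M)$ for some $B$ and $M$, and Theorem 2 gives the upper bound.

It remains to prove density. Take a positive polynomial graphon of degree less than $m$ in each variable, with $m\ge2$. In an orthonormal basis of the polynomials of degree less than $m$, it is represented by a symmetric $m\times m$ matrix $S$. Let $e$ be the coefficient vector of the constant function $1$.

The determinant of $(Se,\dots,S^me)$ is a polynomial in the entries of $S$. By the Vandermonde formula, it is nonzero whenever $S$ has distinct nonzero eigenvalues and no eigenvector orthogonal to $e$. It is therefore nonzero on a dense set of symmetric matrices. After an arbitrarily small perturbation and renormalization, $T1,\dots,T^m1$ span all polynomials of degree less than $m$, including the function $x$. The perturbed graphon belongs to $\mathcal U$. ∎
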